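\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Discrete associated kernels of exponential type with a non-random normalizing variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A discrete associated-kernel estimator of a probability mass function has to be divided by its total mass $C_n$, which usually depends on the sample. We ask when it does not, for kernels that are natural exponential families parametrized by their mean, as the CoM-Poisson kernel is. We answer the question on every interval of integers. On a finite interval with at least three points there is no such kernel. On $\N$ there is exactly one with $C_n=1+h$ for each $h>0$, and no other. On $\Z$ they correspond to the positive polynomials of degree at most two, and $C_n=1$ characterizes the discrete Gaussian kernel. The new count kernel is of second order and gives a linear, consistent and asymptotically normal estimator. The classification rests on a more general fact: a strictly log-concave count kernel of this type with bounded $C_n$ is determined by $C_n$.
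\end{abstract}

\section{Introduction}\label{sec:intro}

Discrete associated kernels smooth a probability mass function (pmf) with weights whose shape may change with the target point \citep{KSK11}. The resulting estimate need not sum to one. It does for the Dirac kernel and for those of \citet{AA76} and \citet{WvR81}, but in general not for the binomial kernel or the CoM-Poisson kernel of \citet{HSF20}. The last kernel is built by taking a natural exponential family and attaching to each target the member with that mean \citep{Huang17}. This paper concerns all kernels built in this way.

Throughout, $\T$ is an interval of integers with at least three points. Up to translation and reflection, it is $\{0,\dots,N\}$, $\N=\{0,1,\dots\}$ or $\Z$. We write $\T^\circ$ for $\T$ without its endpoints. The bandwidth is fixed and left out of the notation for now.

\begin{definition}\label{def:kernel}
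An exponential kernel on $\T$ is a family $K=(K_x)_{x\in\T}$ of pmfs on $\T$ such that $K_x$ has mean $x$ and
\begin{equation}\label{eq:kernel}
K_x(z)=\exp\{\theta_xz-\kappa_x-b(z)\},\qquad x\in\T^\circ,\ z\in\T,
\end{equation}
for some real numbers $\theta_x$, $\kappa_x$ and $b(z)$. We denote by $Z_x$ a random variable with pmf $K_x$.
\end{definition}

At an endpoint $x$, the condition on the mean forces $Z_x=x$. The CoM-Poisson kernel with bandwidth $1/\nu$ is the case $\T=\N$, $b(z)=\nu\log z!$.

Given independent observations $X_1,\dots,X_n$ with pmf $f$ on $\T$, the raw and the normalized estimators are
\[
\widetilde f_n(x)=\frac1n\sum_{i=1}^nK_x(X_i)\qquad\text{and}\qquad\widehat f_n(x)=\frac{\widetilde f_n(x)}{C_n},
\]
where
\[
C_n=\sum_{x\in\T}\widetilde f_n(x)=\frac1n\sum_{i=1}^nc(X_i),\qquad c(z):=\sum_{x\in\T}K_x(z).
\]
We call $c$ the \emph{mass function} of the kernel. The limit theory of $\widetilde f_n$ is due to \citet{AK09}. The estimator $\widehat f_n$ is harder to study because it is a ratio of random variables. \citet{KV16} and \citet{EKS22} give conditions under which $C_n$ tends to $1$, and the latter authors deduce consistency and asymptotic normality of $\widehat f_n$.

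Here we ask whether the difficulty can be removed by the choice of the kernel: \emph{for which exponential kernels is $C_n$ non-random?} This means that $c$ is a finite constant. More generally, we ask how much of the kernel can be recovered from $c$.

We know of no earlier treatment of these questions, but two lines of work are close. First, kernels of the form \eqref{eq:kernel} with prescribed marginals are the martingale Schr\"odinger bridges of \citet{HL19}. \citet{NW24} obtain existence and uniqueness for suitable probability marginals and integrable potentials. Our marginals, the counting measure and $c$, have infinite mass when $\T$ is infinite, so their entropy argument does not apply. On $\Z$ the marginals in fact fail to determine the kernel. Second, if the sum over integer targets is replaced by an integral, a constant mass is the radial case of the balancing conditions of complex geometry \citep{Don01,Eng06}. With a fixed reference measure, \citet{MW86} characterize the exponential function in this way; see also \citet{GL08} and \citet{SS23}. The explicit solutions of those integral problems, the Poisson and negative binomial families, do not solve ours.

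Section~\ref{sec:results} states the uniqueness and classification theorems and illustrates them on count kernels. Section~\ref{sec:proofs} contains the proofs, whose main tool is a weighted inequality for pairs of log-concave pmfs with the same mean.

\section{Results and illustrations}\label{sec:results}

Put $\Delta\phi(s)=\phi(s+1)-2\phi(s)+\phi(s-1)$. If $Z$ has a pmf $p$ on $\Z$ with integer mean $x$, let
\[
u_p(s)=\E(Z-s)^+-(x-s)^+=\E(s-Z)^+-(s-x)^+\ge0,\qquad s\in\Z.
\]
This is the usual potential function of the convex order. It satisfies $\Delta u_p=p-\mathbf 1_{\{x\}}$, $2u_p(x)=\E|Z-x|$ and $2\sum_su_p(s)=\Var(Z)$. We write $u_x$ for $u_{K_x}$ and define the \emph{profile} of the kernel by
\[
U(s)=\sum_{x\in\T}u_x(s).
\]
It measures the total amount of smoothing across the point $s$.

\begin{proposition}\label{prop:profile}
Let $K$ be an exponential kernel with a finite mass function. Then $U$ is finite, positive on $\T^\circ$ and zero elsewhere, and $c=1+\Delta U$ on $\T$.
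\end{proposition}

Thus $c$ determines $U$ when $\T\neq\Z$. On $\Z$ it determines $U$ up to an affine function. Our first theorem says that nothing else is lost, under the assumption
\[
\mathbf{(A)}\!:\quad\Delta b>0\ \text{ on }\T^\circ\qquad\text{and}\qquad\sup_{z\in\T}c(z)<\infty .
\]

\begin{theorem}[Uniqueness]\label{th:unique}
Let $K$ and $K'$ be exponential kernels on $\T$ satisfying $\mathbf{(A)}$ and having the same mass function. If $\T=\Z$, suppose also that their profiles agree at two points. Then $K=K'$.
\end{theorem}

The next theorem answers the main question. It assumes neither log-concavity nor any growth condition.

\begin{theorem}[Classification]\label{th:class}
Let $h\in\mathbb R$. The exponential kernels for which $C_n=1+h$ for every sample are as follows.
\begin{itemize}
\item[(i)] If $\T$ is finite, there is none.
\item[(ii)] If $\T=\N$, there is none for $h\le0$ and exactly one for each $h>0$. Its profile is $U(s)=hs(s+1)/2$, $s\in\N$.
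\item[(iii)] If $\T=\Z$, the map $K\mapsto U$ is a bijection from these kernels onto the polynomials $hs^2/2+\beta s+\gamma$ that are positive on $\Z$. There is thus none for $h<0$ and a two-parameter family for each $h>0$.
\end{itemize}
In particular, $C_n=1$ for every sample if and only if $\T=\Z$ and, for some $\tau>0$,
\begin{equation}\label{eq:gauss}
K_x(z)=\frac{e^{-(z-x)^2/(2\tau)}}{\sum_{j\in\Z}e^{-j^2/(2\tau)}}.
\end{equation}
\end{theorem}

The exponential form is essential here: the translates of any centered pmf on $\Z$ have the right means and give $C_n=1$.

We now turn to count data. Denote the kernel of Theorem~\ref{th:class}(ii) by $K^*_{x,h}$ and the corresponding variable by $Z^*_{x,h}$. We have no closed form for it, but the proof obtains it as the limit of solutions of explicit finite-dimensional concave maximization problems. The excess mass $h$ turns out to be a bandwidth.

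\begin{proposition}\label{prop:count}
For all $x\in\N$ and $h>0$, one has $\mathbb P(Z^*_{x,h}\ne x)\le hx(x+1)$. For fixed $x$,
\[
\Var(Z^*_{x,h})=hx(x+1)+\mathcal O(h^2)\quad\text{as }h\to0,
\]
so that $K^*$ is a discrete associated kernel of second order. For fixed $h$ and $x\to\infty$, $Z^*_{x,h}/x$ converges in distribution to the gamma law with mean $1$ and shape $1+1/h$, and
\[
\Var(Z^*_{x,h})\sim\frac{h}{1+h}\,x^2 .
\]
\end{proposition}

With this kernel, $\widehat f_n=\widetilde f_n/(1+h)$ is a pmf and, for fixed $h$, an average of independent terms. Its limit theory is then immediate.

\begin{corollary}[Consistency and asymptotic normality]\label{cor:stat}
Let $f$ be any pmf on $\N$, and let $\widehat f_n$ use the kernel $K^*$ with bandwidths $h_n>0$ that may depend on the data. If $h_n\to0$ almost surely, then $\sum_x|\widehat f_n(x)-f(x)|\to0$ almost surely. If $\sqrt n\,h_n\to0$ in probability, then for each $x\in\N$,
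\[
\sqrt n\,\{\widehat f_n(x)-f(x)\}\xrightarrow[n\to\infty]{\mathcal D}\mathcal N\bigl(0,f(x)\{1-f(x)\}\bigr).
\]
\end{corollary}

Proposition~\ref{prop:count} also shows the price of a non-random $C_n$: an exponential count kernel with this property is overdispersed at all large targets. For the CoM-Poisson kernel we obtain the following.

\begin{corollary}\label{cor:cmp}
For every bandwidth, the mass function of the CoM-Poisson kernel is bounded and not constant. No other exponential kernel on $\N$ with $\Delta b>0$ has the same mass function.
\end{corollary}

The binomial kernel is not covered, since its support moves with the target. We also do not know whether $\mathbf{(A)}$ can be dropped from Theorem~\ref{th:unique} when $c$ is finite but not constant.

\section{Proofs of results}\label{sec:proofs}

The letter $M$ denotes a positive constant that may change from line to line. A log-concave pmf is understood to have an interval as its support.

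\begin{proof}[Proof of Proposition~\ref{prop:profile}]
Likelihood ratio order implies stochastic order. Since the means increase with $x$, so does $\theta_x$, and the $Z_x$ increase stochastically. Now $u_x(s)=\E(s-Z_x)^+$ for $x\ge s$, and $u_x(s)=\E(Z_x-s)^+$ for $x\le s$. Moreover $K_x(z)K_y(y)\le K_y(z)K_x(y)$ when $(x-y)(z-y)\le0$. Hence, if $y\in\T$ lies between $s$ and $x$ (equality allowed),
\begin{equation}\label{eq:mlr}
u_x(s)\le u_y(s)\qquad\text{and}\qquad u_x(s)\le\frac{K_x(y)}{K_y(y)}\,u_y(s).
\end{equation}
Taking $y=s\in\T^\circ$ and summing over $x$ gives
\begin{equation}\label{eq:sandwich}
0<u_s(s)\le U(s)\le c(s)\,u_s(s)/K_s(s).
\end{equation}
Each $u_x$ vanishes outside $\T^\circ$. Summing $\Delta u_x=K_x-\mathbf 1_{\{x\}}$ over $x$ gives $\Delta U=c-1$ on $\T$.
\end{proof}

Theorem~\ref{th:unique} needs three lemmas. Estimates like those of the first are well known \citep[see, e.g.,][]{BMM22}, and we include short proofs.

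\begin{lemma}\label{lem:lc}
Let $Z$ have a log-concave pmf $p$ with integer mean $x$. Then, with an absolute constant $M$,
\[
\frac1{p(x)}\le11\{1+u_p(x)\},\qquad\E|Z-x|^3\le\frac M{p(x)^3},\qquad\sum_su_p(s)\,\Delta(-\log p)(s)\le2,
\]
the sum being over the interior of the support.
\end{lemma}

\begin{proof}
Assume that $Z$ is not constant. By the inequalities of Jensen and Gibbs, for $\lambda>0$,
\begin{align*}
-\log p(x)\le-\E\log p(Z)&\le\lambda\E|Z-x|+\log\sum_{j\in\Z}e^{-\lambda|j|}\\
&\le2\lambda u_p(x)+\log(1+2/\lambda).
\end{align*}
The choice $\lambda=1/\{2u_p(x)\}$ gives $1/p(x)\le e\{1+4u_p(x)\}$, hence the first bound.

Let $k=\lceil2/p(x)\rceil$. Unimodality forces $p(x\pm k)\le p(x)/2$. By log-concavity, $p(x\pm j)\le p(x)2^{-j/k}$ for $j\ge k$, which gives the second bound.

Let $m$ be a mode. By the discrete Taylor formula and Jensen's inequality, the last sum equals
\[
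\E\log\frac{p(x)}{p(Z)}\le2\log\sum_z\sqrt{p(m)p(z)}.
\]
By log-concavity, $\sqrt{p(m)p(z)}$ is at most the average of $p$ at $\lfloor(m+z)/2\rfloor$ and $\lceil(m+z)/2\rceil$. These averages sum to $2$ over $z\in\Z$, and $2\log2\le2$.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $K$ satisfy $\mathbf{(A)}$ and put $\ell(s)=1+\sqrt{U(s)}$. There are constants $M$ and $\varepsilon\in(0,1]$ such that $\ell(s)\le M(1+|s|)$ and
\begin{align}
\sum_{|x-s|\ge r}u_x(s)&\le M\{\ell(s)/r\}^\varepsilon\,U(s),&&s\in\T^\circ,\ r>0,\label{eq:loc}\\
\sum_{s\in\T^\circ,\,|s|\le R}U(s)\,\Delta b(s)&\le MR,&&R=1,2,\dots\label{eq:curv}
\end{align}
\end{lemma}

\begin{proof}
Let $B=\sup c$. The bound on $\ell$ holds because $\Delta U$ is bounded. By stochastic order we can couple $Z_x$ and $Z_s$ so that $\E|Z_x-Z_s|=|x-s|$. This gives
\[
u_x(s)\ge u_s(s)-|x-s|\qquad\text{and}\qquad u_x(x)\le u_s(s)+|x-s|.
\]
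As $u_s(s)$ is at most the distance from $s$ to any endpoint, the first inequality yields $U(s)\ge\sum_{j\in\Z}\{u_s(s)-|j|\}^+\ge u_s(s)^2$. Thus $1+u_s(s)\le\ell(s)$. The second inequality and Lemma~\ref{lem:lc} yield
\begin{equation}\label{eq:diag}
1/K_y(y)\le11\{1+u_s(s)+|y-s|\}.
\end{equation}
Note that \eqref{eq:diag} holds for every exponential kernel with convex $b$.

Let $T(r)=\sum_{|x-s|>r}u_x(s)$. For an integer $r\ge\ell(s)$ such that $y=s+2r\in\T$, \eqref{eq:mlr} and \eqref{eq:diag} give
\[
\sum_{x>y}u_x(s)\le\frac{B\,u_y(s)}{K_y(y)}\le33Br\,u_y(s)\le33B\sum_{s+r<x\le y}u_x(s).
\]
If $y\notin\T$, the left side is zero. The same holds to the left of $s$, so $T(2r)\le33B\{T(r)-T(2r)\}$. Each doubling of $r$ therefore multiplies $T$ by at most $33B/(1+33B)$. Since $T\le U(s)$, we get \eqref{eq:loc}.

In \eqref{eq:curv}, expand $U=\sum_xu_x$. By Lemma~\ref{lem:lc}, each target with $|x|\le R$ contributes at most $2$. By \eqref{eq:mlr} with $y=R$ and the same lemma, the targets $x>R$ together contribute at most $2B/K_R(R)$. This is at most $MR$ by \eqref{eq:diag} with $s=1$. The targets $x<-R$ are treated in the same way.
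\end{proof}

For two pmfs with the same mean, summation by parts identifies $\sum_s(u_q-u_p)\Delta\log(q/p)$ with the symmetrized Kullback--Leibler divergence, which is nonnegative. The key lemma says that, for log-concave pmfs, positivity survives the insertion of a weight of order $1/|s|$. Its proof uses the ground state substitution familiar from Hardy's inequality.

\begin{lemma}\label{lem:key}
For each $\rho\in(0,1)$ there is $a\ge1$ such that the following holds with $v(s)=a+|s|$. Let $p$ and $q$ be log-concave pmfs with support $\T$ and the same mean $x\in\T^\circ$, such that
\begin{equation}\label{eq:rho}
p(-1)p(1)\le\rho^2p(0)^2\qquad\text{and}\qquad q(-1)q(1)\le\rho^2q(0)^2.
\end{equation}
Put $D=u_q-u_p$ and $g=\log(q/p)$. If $\sum_{\T^\circ}(u_p+u_q)|\Delta g|/v<\infty$, then
\begin{equation}\label{eq:key}
\sup_s\left\{\frac{D(s)}{v(s)}\right\}^2\le2v(x)\sum_{s\in\T^\circ}\frac{D(s)}{v(s)}\,\Delta g(s).
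\end{equation}
\end{lemma}

Condition \eqref{eq:rho} is automatic when $\T\ne\Z$.

\begin{proof}
We reduce to a finite support and then differentiate along a path from $p$ to $q$.

\paragraph{$\diamond$ Step 1: Reduction to a finite support.}
If $\T$ is infinite, let $J=\T\cap[-N,N]$ with $N$ large. Let $p^N$ be the pmf proportional to $p(z)e^{\lambda_Nz}\mathbf 1_J(z)$ with mean $x$. Since $p$ has exponential tails, $\lambda_N\to0$ and $u_{p^N}\to u_p$ pointwise.

The set where $p^N>p$ is an interval. So $u_{p^N}-u_p$ is nonpositive up to the first point of this interval, nonpositive from its last point on, and convex in between. Hence $0\le u_{p^N}\le u_p$; this is the cut criterion of \citet{KN63}. Define $q^N$ in the same way. Log-concavity, \eqref{eq:rho} and the values of $\Delta g$ on $J^\circ$ are unchanged. By dominated convergence, it suffices to prove \eqref{eq:key} on $J=\{0,\dots,N\}$ and on $J=\{-N,\dots,N\}$.

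\paragraph{$\diamond$ Step 2: A sum of squares.}
For $t\in[0,1]$, let $p_t$ be the pmf proportional to $p(z)e^{tg(z)+\lambda(t)z}$ with mean $x$. It is smooth in $t$, log-concave, satisfies \eqref{eq:rho}, and goes from $p$ to $q$. Put $d=\partial_tu_{p_t}$ and $H=d/v$; both vanish outside $J^\circ$. We shall prove that, for each $t$,
\begin{equation}\label{eq:lin}
\sup_yH(y)^2\le2v(x)\,Q,\qquad Q:=\sum_{s\in J^\circ}H(s)\,\Delta g(s).
\end{equation}
Since $D/v=\int_0^1H\,dt$, Jensen's inequality then gives \eqref{eq:key}.

Fix $t$ and write $P_z=p_t(z)$ and $v_z=v(z)$. If $J$ is symmetric, \eqref{eq:lin} is invariant under reflection, so we may assume $P_{-1}\le P_1$. In both cases, \eqref{eq:rho} and log-concavity now give
\begin{equation}\label{eq:geom}
P_{z-1}\le\rho P_z\qquad\text{for }z\le0.
\end{equation}
On $J$, the function $\Delta d/P=\partial_t\log p_t$ differs from $g$ by an affine function. Summation by parts therefore gives $Q=\sum_{z\in J}\Delta H(z)\,\Delta d(z)/P_z$.

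Let $F_z=H(z+1)-H(z)$, which vanishes unless $z$ and $z+1$ are in $J$. Put $G_z=F_z/P_z$ on $J$ and $G_z=0$ elsewhere. We have $\Delta v=2\cdot\mathbf 1_{\{0\}}$ and
\[
\Delta H(z)=F_z-F_{z-1},\qquad\Delta d(z)=v_{z+1}F_z-v_{z-1}F_{z-1}+H(z)\,\Delta v(z).
\]
Multiplying these, we obtain $Q=Q_++\mathcal R$, where
\[
\mathcal R=\frac2{P_0}\bigl\{H(0)(F_0-F_{-1})-F_0F_{-1}\bigr\}
\]
and
\begin{align}
Q_+&=\sum_{z\in J}\frac{v_{z+1}F_z^2-2v_zF_zF_{z-1}+v_{z-1}F_{z-1}^2}{P_z}\nonumber\\
&=\sum_{z\in J}v_zP_{z-1}(G_z-G_{z-1})^2+\sum_{z\in J,\,z<N}v_z\left(\frac{P_z^2}{P_{z+1}}-P_{z-1}\right)G_z^2.\label{eq:sos}
\end{align}
Every term of \eqref{eq:sos} is nonnegative, by log-concavity.

\paragraph{$\diamond$ Step 3: Control of the remainder.}
If $J=\{0,\dots,N\}$, then $H(0)=F_{-1}=0$ and $\mathcal R=0$. Suppose that $J$ is symmetric, and let $M$ depend only on $\rho$. By \eqref{eq:rho}, $P_0^2/P_1-P_{-1}\ge(\rho^{-2}-1)P_{-1}$. As $v\ge a$, \eqref{eq:sos} gives, for $1\le j\le N$,
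\[
P_{-1}G_0^2\le MQ_+/a\qquad\text{and}\qquad P_{-j}(G_{-j+1}-G_{-j})^2\le Q_+/a .
\]
Since $P_{-j}$ decreases with $j$, it follows that $\sqrt{P_{-j}}\,|G_{-j}|\le Mj\sqrt{Q_+/a}$. By \eqref{eq:geom},
\[
S:=\sum_{j\ge1}|F_{-j}|\le M\sqrt{P_{-1}Q_+/a}.
\]
Both $|H(0)|$ and $|F_{-1}|$ are at most $S$. Therefore
\[
|\mathcal R|\le4S|G_0|+2S^2/P_0\le MQ_+/a .
\]
Fix $a\ge\max\{2M,2(1-\rho)^{-2}\}$ with this last $M$. Then $Q_+\le2Q$.

\paragraph{$\diamond$ Step 4: Proof of \eqref{eq:lin}.}
Let $\pi_s=\sum_{i<s\le j}P_iP_j$. Since $H(y)=\sum_{i<y}P_iG_i$ and $\sum_iP_iG_i=0$,
\begin{equation}\label{eq:H}
|H(y)|=\Bigl|\sum_{i<y\le j}P_iP_j(G_i-G_j)\Bigr|\le\sum_s\pi_s|G_s-G_{s-1}|.
\end{equation}
For $i<s\le j$, log-concavity gives $P_iP_j\le P_{s-1}P_{i+j-s+1}$. Hence $P_i\sum_{j\ge s}P_j\le P_{s-1}$ for each $i<s$. Also $\sum_{i\le0}P_i\le P_0/(1-\rho)$ by \eqref{eq:geom}. For $s\ge1$ we deduce that $\pi_s\le\{s-1+(1-\rho)^{-1}\}P_{s-1}$. For $s\le0$, \eqref{eq:geom} gives directly $\pi_s\le P_{s-1}/(1-\rho)$. Thus $\pi_s\le v_sP_{s-1}$ for all $s$. Moreover,
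\[
\sum_s\pi_s\le\sum_z|z|P_z\le|x|+2\sum_{j\ge1}j\rho^j\le v(x).
\]
The Cauchy--Schwarz inequality in \eqref{eq:H} now yields $H(y)^2\le v(x)Q_+\le2v(x)Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unique}]
Primes refer to $K'$. By Proposition~\ref{prop:profile}, $U=U'$. On $\Z$, the ratio $K_x(-1)K_x(1)/K_x(0)^2=e^{-\Delta b(0)}<1$ does not depend on $x$, and likewise for $K'$. So on any $\T$, one weight $v$ serves in Lemma~\ref{lem:key} for all pairs $(K_x,K'_x)$.

Put $D_x=u'_x-u_x$, so that $\sum_xD_x=0$. For $s\in\T^\circ$ and integers $R\ge1$, define
\[
\delta(x)=\sup_s\frac{|D_x(s)|}{v(s)},\qquad w(s)=\frac{U(s)\{\Delta b(s)+\Delta b'(s)\}}{v(s)},
\]
\[
\alpha_R(s)=\frac1{U(s)}\Bigl|\sum_{|x|\le R}D_x(s)\Bigr|.
\]
We show that $\sum_x\delta(x)^2/v(x)$ is finite, and then that it is zero.

\paragraph{$\diamond$ Step 1: Finiteness of the sum.}
By \eqref{eq:curv},
\begin{equation}\label{eq:dyadic}
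\sum_{r\le v(s)<2r}w(s)\le M\qquad\text{for all }r>0.
\end{equation}
For $|s|>R$, the monotonicity in \eqref{eq:mlr} gives $\sum_{|x|\le R}u_x(s)\le3R\,U(s)/|s|$, and the same holds for $K'$. Together with \eqref{eq:dyadic}, this verifies the summability condition of Lemma~\ref{lem:key}. We apply that lemma to each target with $|x|\le R$, noting that $D_x=0$ at an endpoint, and obtain
\begin{equation}\label{eq:energy}
\sum_{|x|\le R}\frac{\delta(x)^2}{v(x)}\le2\sum_sw(s)\,\alpha_R(s).
\end{equation}
We have $\alpha_R\le1$, and $\alpha_R(s)\le3R/|s|$ for $|s|>R$. Next, \eqref{eq:loc} gives
\begin{equation}\label{eq:near}
\alpha_R(s)\le M\left(\frac{\ell(s)}{\bigl||s|-R\bigr|}\right)^{\varepsilon},\qquad|s|\ne R.
\end{equation}
This is direct for $|s|>R$, and follows from $\sum_{|x|\le R}D_x=-\sum_{|x|>R}D_x$ for $|s|<R$. Since $\ell\le Mv$, the three bounds imply
\begin{equation}\label{eq:far}
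\alpha_R(s)\le M\min\{v(s)/R,\,R/v(s)\}^\varepsilon.
\end{equation}
By \eqref{eq:dyadic} and \eqref{eq:far}, the right side of \eqref{eq:energy} is bounded in $R$. Hence
\begin{equation}\label{eq:finite}
\sum_{x\in\T}\delta(x)^2/v(x)<\infty.
\end{equation}

\paragraph{$\diamond$ Step 2: Vanishing of the sum.}
By \eqref{eq:finite} and dominated convergence, $L^{-1}\sum_{|x|\le2L}\delta(x)^2\to0$ as $L\to\infty$. By the Cauchy--Schwarz inequality, $\sigma_L:=L^{-1}\sum_{|x|\le2L}\delta(x)\to0$ too.

Let $\bar\alpha_L$ be the average of $\alpha_R$ over $L\le R<2L$. Fix $A\ge2$. We claim that $\bar\alpha_L\to0$ uniformly on $I_L=\{s\in\T^\circ:L/A\le v(s)\le AL\}$. Let $\eta\in(0,1)$, $L\ge\eta^{-2}$ and $s\in I_L$.
\begin{itemize}
\item If $U(s)>\eta^4L^2$, the bound $|D_x(s)|\le AL\,\delta(x)$ gives $\bar\alpha_L(s)\le A\eta^{-4}\sigma_L$.
\item If $U(s)\le\eta^4L^2$, then $\ell(s)\le2\eta^2L$. At most $3\eta L$ values of $R$ lie within $\eta L$ of $|s|$. For the others, \eqref{eq:near} gives $\alpha_R(s)\le M\eta^\varepsilon$. Hence $\bar\alpha_L(s)\le3\eta+M\eta^\varepsilon$.
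\end{itemize}
Letting $L\to\infty$ and then $\eta\to0$ proves the claim.

Now average \eqref{eq:energy} over $L\le R<2L$. By \eqref{eq:dyadic} and \eqref{eq:far}, with $M$ independent of $A$ and $L$,
\[
\sum_{|x|\le L}\frac{\delta(x)^2}{v(x)}\le MA^{-\varepsilon}+M(\log A)\sup_{I_L}\bar\alpha_L,
\]
where an empty supremum is zero. Letting $L\to\infty$ and then $A\to\infty$ shows that $\delta=0$. Thus $K'_x-K_x=\Delta D_x=0$ for every $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:class}]
We first prove necessity and uniqueness, and then construct the kernels.

\paragraph{$\diamond$ Step 1: Necessity and uniqueness.}
Suppose that $c\equiv1+h$. If $\T$ is finite, summing $c$ over $\T$ gives $h=0$. This contradicts $c(0)>K_0(0)=1$ and proves (i).

Let $\T$ be infinite. Proposition~\ref{prop:profile} shows that $U$ has the form stated in (ii) or (iii), and its positivity gives the restrictions on $h$. Put $W(z)=\sum_{x\in\T^\circ}e^{\theta_xz-\kappa_x}$. Then $(1+h)e^{b(z)}\ge W(z)$ on $\T$, with equality on $\T^\circ$. The $\theta_x$ are distinct, so the Cauchy--Schwarz inequality gives $W(z)^2<W(z-1)W(z+1)$ on $\T^\circ$. Hence $\Delta b>0$ and $\mathbf{(A)}$ holds. By Theorem~\ref{th:unique}, each profile comes from at most one kernel.

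If $h=0$, then $\T=\Z$ and $U$ is a positive constant. The kernel \eqref{eq:gauss} is exponential and translation invariant, so it has $c\equiv1$ and $U\equiv\Var(Z_0)/2$. This value is continuous in $\tau$, with limits $0$ and $\infty$. The last assertion of the theorem follows.

\paragraph{$\diamond$ Step 2: A finite problem.}
Let $U$ be one of the functions listed in (ii) or (iii), and write $c=1+h$. For $N\ge2$, let $J=\T\cap[-N,N]$ and
\[
U_N(s)=\min\Bigl\{U(s),\ \frac c2(N-|s|)(N+1-|s|)\Bigr\},\qquad s\in J,
\]
with $U_N=0$ outside $J$. Then $U_N$ is positive exactly on $J^\circ$. Define weights $m_x=c-\Delta U_N(x)$ for $x\in J$.

On $J$, $U_N$ is a minimum of three polynomials with second differences at most $c$, so $m_x\ge0$ on $J^\circ$. At an endpoint, $\Delta U_N$ is the value of $U_N$ at the neighbouring point, which is at most $c$. So $m_x\ge0$ there too. For fixed $x\in\T$ and $N$ large, $U_N(x)=U(x)$ and $m_x=1$.

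We use a finite-dimensional form of the dual problem for martingale Schr\"odinger bridges \citep[cf.][]{NW24}. For $b\in\mathbb R^J$, set
\[
\Psi(b)=\sum_{x\in J}m_x\psi_b(x)-c\sum_{z\in J}b(z),\qquad\psi_b(x)=\min_p\sum_{z\in J}p(z)\{b(z)+\log p(z)\},
\]
where $p$ ranges over the pmfs on $J$ with mean $x$. The minimizers form the exponential kernel on $J$ generated by $b$. Each $\psi_b(x)$ is smooth and concave in $b$, and its gradient is the minimizer.

The function $\Psi$ is unchanged when an affine function is added to $b$. If $\hat b$ is the greatest convex minorant of $b$, then $\psi_b\le\hat b$, and summation by parts gives
\[
\Psi(b)\le-\sum_{s\in J^\circ}U_N(s)\,\Delta\hat b(s)-c\sum_{z\in J}\{b(z)-\hat b(z)\}.
\]
So $\Psi$ tends to $-\infty$ at infinity on the subspace where $b$ vanishes at both endpoints. It therefore has a maximizer $b^N$, which we normalize by $b^N(0)=b^N(1)=0$. The corresponding kernel $K^N$ satisfies
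\begin{equation}\label{eq:finiteeq}
\sum_{x\in J}m_xK^N_x(z)=c\quad(z\in J),\qquad\sum_{x\in J}m_xu^N_x=U_N.
\end{equation}
The first identity says that the gradient vanishes. In the second, both sides have finite support and the same second difference. The Cauchy--Schwarz argument of Step~1, with the weights $m_x$, shows that $b^N$ is convex.

\paragraph{$\diamond$ Step 3: Passage to the limit.}
For fixed $x$ and large $N$, \eqref{eq:finiteeq} gives $u^N_x(x)\le U(x)$. By Lemma~\ref{lem:lc}, the third absolute moments of $K^N_x$ are bounded in $N$. Along a subsequence, each $K^N_x$ thus converges to a pmf $K_x$ with mean $x$, and $u^N_x\to u_x$ pointwise. The limit is unimodal, so its support is an interval.

Let $s\in\T^\circ$. By \eqref{eq:mlr}, \eqref{eq:finiteeq} and Lemma~\ref{lem:lc}, for large $N$,
\[
U(s)\le c\,u^N_s(s)/K^N_s(s)\le11c\{1+U(s)\}\,u^N_s(s).
\]
Hence $u_s(s)>0$, and $K_s$ is positive at $s-1$, $s$ and $s+1$. It follows that $\Delta b^N(s)=-\Delta(\log K^N_s)(s)$ has a finite limit, so $b^N$ converges pointwise. The values $K^N_x(x)$ and $K^N_x(x+1)$ then show that $\theta^N_x$ and $\kappa^N_x$ converge for $x\in\T^\circ$. Thus $K$ is an exponential kernel on $\T$.

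It remains to check that no part of the profile is lost. For $y\ge s$, let $T_N(y)=\sum_{x>y}m_xu^N_x(s)$. By \eqref{eq:mlr}, \eqref{eq:diag} and \eqref{eq:finiteeq},
\[
T_N(y)\le11c\{1+U(s)+y-s\}\,u^N_y(s).
\]
Fix $Y>s$ and take $N$ so large that $m_y=1$ for $s\le y\le Y$. Since $T_N$ is nonincreasing,
\[
T_N(Y)\sum_{y=s}^Y\frac1{1+U(s)+y-s}\le11c\sum_{y=s}^Yu^N_y(s)\le11c\,U(s).
\]
So $\limsup_NT_N(Y)\to0$ as $Y\to\infty$. On $\Z$, the same holds for the targets to the left of $s$. We may therefore pass to the limit in \eqref{eq:finiteeq} and get $\sum_xu_x=U$ on $\T$. Taking second differences shows that the mass function of $K$ is $1+h$. By uniqueness, the whole sequence $K^N$ converges to $K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Write $K_x$ and $Z_x$ for $K^*_{x,h}$ and $Z^*_{x,h}$. The case $x=0$ is trivial. For $x\ge1$, \eqref{eq:sandwich} reads
\[
\frac{K_x(x)}{1+h}\,hx(x+1)\le\E|Z_x-x|\le hx(x+1).
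\]
This gives the first assertion, and then $\E|Z_x-x|=hx(x+1)+\mathcal O(h^2)$. By log-concavity, $K_x(x\pm j)\le\{K_x(x\pm1)/K_x(x)\}^j\le\{2hx(x+1)\}^j$ for small $h$. Hence $\Var(Z_x)-\E|Z_x-x|=\mathcal O(h^2)$.

Now fix $h$ and put $k=1+1/h$. We compare $K$ with the negative binomial kernel
\[
K'_x(z)=\frac{\Gamma(k+z)}{\Gamma(k)\,z!}\left(\frac x{k+x}\right)^z\left(\frac k{k+x}\right)^k,
\]
which is defined for all real $x\ge0$ and has $\Delta b'>0$ because $k>1$. A beta integral gives $\int_0^\infty K'_x(z)\,dx=k/(k-1)=1+h$. Consequently,
\[
\int_0^\infty u'_x(s)\,dx=(1+h)\frac{s(s+1)}2-\frac{s^2}2=U(s)+\frac s2 .
\]
As functions of $x$, both $K'_x(z)$ and $u'_x(s)$ are unimodal, and they are bounded by $1$ and $s$ respectively. Comparing sums with integrals gives $c'\le2+h$ and $|U'(s)-U(s)|\le2s$. So $K'$ satisfies $\mathbf{(A)}$, and $U'/U$ is bounded away from $0$ and $\infty$ on $\T^\circ$.

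Step~1 of the proof of Theorem~\ref{th:unique} applies to this pair, with other constants and one change. Since $\sum_xD_x=U'-U$ is no longer zero, the right sides of \eqref{eq:near} and \eqref{eq:far} gain a term $M/s$. As $\sum_sw(s)/s<\infty$ by \eqref{eq:dyadic}, the conclusion \eqref{eq:finite} still holds.

Fix $t>0$ and $\eta\in(0,1)$, and let $s=\lfloor tx\rfloor$. We have $D_x(s)=\E(s-Z'_x)^+-\E(s-Z_x)^+$, so the monotone coupling gives $|D_x(s)-D_y(s)|\le2|x-y|$. If $|D_x(s)|\ge\eta x$, then $\delta(y)\ge\eta x/\{2v(s)\}$ for $x\le y\le x+\eta x/4$. These $y$ contribute to the sum \eqref{eq:finite} an amount bounded away from zero, which can happen only for finitely many $x$. Hence
\[
\E(t-Z_x/x)^+-\E(t-Z'_x/x)^+\to0\qquad\text{for every }t>0.
\]
Laplace transforms show that $Z'_x/x$ converges in distribution to a gamma variable $Y$ with mean $1$ and shape $k$. The convex functions $t\mapsto\E(t-Z_x/x)^+$ thus converge to the differentiable function $t\mapsto\E(t-Y)^+$. Their right derivatives, which are the distribution functions, converge as well.

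Finally, $u_x(x)\le x$, so $\E(Z_x/x)^3$ is bounded by Lemma~\ref{lem:lc}. Therefore $\Var(Z_x/x)\to1/k=h/(1+h)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Let $f_{0,n}$ be the empirical pmf. By the first assertion of Proposition~\ref{prop:count}, $|\widetilde f_n(x)-f_{0,n}(x)|\le h_nx(x+1)$. Hence, for every sample,
\[
|\widehat f_n(x)-f_{0,n}(x)|\le h_n(x^2+x+1).
\]
If $h_n\to0$ almost surely, the strong law gives $\widehat f_n\to f$ pointwise almost surely. Since $\widehat f_n$ is a pmf, Scheff\'e's lemma gives convergence in $\ell^1$. The second assertion follows from the same bound, the central limit theorem for $f_{0,n}(x)$ and Slutsky's theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cmp}]
Fix $\nu>0$. Let $K_t$ be the CoM-Poisson pmf with real mean $t$, and $V(t)$ its variance. As the rate parameter $\lambda$ tends to infinity, the mean is equivalent to $\lambda^{1/\nu}$ and the variance to $\lambda^{1/\nu}/\nu$ \citep{Gaunt19}. Thus $t/M\le V(t)\le Mt$ for $t\ge1$. By Theorem~\ref{th:class}(ii) and Proposition~\ref{prop:count}, $c$ is not a finite constant.

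From $\partial_t\log K_t(z)=(z-t)/V(t)$ we get, for $x,z\ge1$,
\[
K_x(z)\le K_z(z)\exp\left\{-\frac{(x-z)^2}{2M\max(x,z)}\right\}.
\]
Summing over $x$ gives $c(z)\le M\sqrt z\,K_z(z)$. By Lemma~\ref{lem:lc}, $V(z)\le M/K_z(z)^2$, so $c$ is bounded on $z\ge1$. Also $c(0)=1+U(1)$ is finite by \eqref{eq:sandwich}. Since $\Delta b(z)=\nu\log(1+1/z)>0$, Assumption $\mathbf{(A)}$ holds and Theorem~\ref{th:unique} applies.
\end{proof}

\end{document}
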